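# The cost of approximate criticality in nonsmooth DC optimization: a threshold at the Euclidean norm

Claude

*Autonomous unpublished manuscript*

**Abstract** The dimension-free oracle complexity of unconstrained difference of convex (DC) optimization is studied. Both DC components are assumed to be globally $L$-Lipschitz in the Euclidean norm, and the initial optimality gap is at most $\Delta$. A point is sought at which the $\varepsilon$-subdifferentials of the components are within distance $\delta$. For the Euclidean distance, a rescaled augmented subgradient method needs $O((L/\delta)^2\Delta/\varepsilon)$ oracle calls. It is proved that this is almost optimal. For every $\eta\in(0,1)$, every randomized method needs $\Omega_\eta((L/\delta)^2(\Delta/\varepsilon)^{1-\eta})$ calls in sufficiently high dimension, provided that $L/\delta$ and $\Delta/\varepsilon$ exceed a constant depending only on $\eta$. In particular, $\delta$ may stay fixed while $\varepsilon\to0$. In contrast, for the $\ell_p$ distance with $p>2$, a deterministic method is developed which, for fixed $p$ and $L/\delta$, needs a number of calls polylogarithmic in $\Delta/\varepsilon$ and independent of the dimension.

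**Keywords** Nonsmooth optimization · DC optimization · Augmented subgradients · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 49J52

## 1 Introduction

We study the problem

$$\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}$$

where $f_1,f_2$ are convex and $L$-Lipschitz on $\mathbb R^n$, and $f(0)-\inf f\le\Delta$. Local methods for (1) evaluate the two components separately. They typically stop with vectors

$$\xi_1\in\partial_\varepsilon f_1(x),\qquad \xi_2\in\partial_\varepsilon f_2(x)$$

whose difference has norm at most $\delta$. The tolerance $\varepsilon$ says how local this certificate is.

The augmented subgradient method (ASM-DC) of Bagirov, Hoseini Monjezi and Taheri [2] obtains such a certificate from a ball of radius $\tau$. In the experiments of [2], $\delta$ is kept fixed while $\tau$ is reduced geometrically. The analysis, however, allows a number of descent steps proportional to $1/\tau$. This raises a question about the problem itself. When $\delta$ is fixed, how expensive is it to make the certificate more local? Lipschitz convex functions have bounded total curvature along every line, so one may hope that the DC structure makes this cheap.

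Three lines of earlier work are relevant. The first concerns the DC algorithm. Its worst-case rates are studied in [1, 6], but these results do not constrain other methods.

The second concerns Goldstein stationary points of general Lipschitz functions. Randomized methods need $O(\tau^{-1}\delta^{-3})$ calls [5, 14], and Kornowski [10] proved a matching lower bound. Deterministic methods have no dimension-free bound [8] unless further structure, such as the DC property, is assumed [9]. Li and Pan [11] determined the complexity of weakly convex optimization. The lower bounds in [10, 11] are the closest to ours. Their classes restrict the Lipschitz constant of $f$ rather than those of two convex components, so they do not answer the question.

The third concerns trapping methods [3, 7], which confine a descent path by evaluating the function on a net. Their cost is exponential in the dimension.

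In this paper we show that the answer depends on the norm used for $\xi_1-\xi_2$.

- In the $\ell_p$ norm with $2<p\le\infty$, and for fixed $p$ and $L/\delta$, a deterministic method needs a number of calls that is polylogarithmic in $\Delta/\varepsilon$ and independent of $n$ (Theorem 1 and Corollary 2).
- In the Euclidean norm, and in high dimension, every randomized method needs $\Omega_\eta((L/\delta)^2(\Delta/\varepsilon)^{1-\eta})$ calls once both ratios exceed a constant depending on $\eta$ (Theorem 2). No relation between the two ratios is assumed.

By the second result, a rescaled ASM-DC is optimal in high dimension up to a factor $O_\eta((\Delta/\varepsilon)^\eta)$. Reusing old subgradients, modelling $f_2$ by many cuts or randomizing cannot save more than this factor.

Section 2 fixes the oracle model and analyses the inner loop of the ASM-DC. The new method is presented in Sect. 3, and the lower bound is proved in Sect. 4. Section 5 concludes.

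## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $a_+=\max\{a,0\}$. Lipschitz constants are Euclidean unless stated otherwise. For a convex function $\varphi$,

$$\partial_\varepsilon\varphi(x)=\{\xi:\ \varphi(y)\ge\varphi(x)+\xi^T(y-x)-\varepsilon\ \ \forall y\}.$$

If $\varphi$ is $L$-Lipschitz, all elements of this set have norm at most $L$. A subgradient $\xi\in\partial\varphi(y)$ has at $x$ the linearization error

$$\alpha=\varphi(x)-\varphi(y)-\xi^T(x-y)\in[0,\,2L\|x-y\|].$$

The pair $(\alpha,\xi)$ is an *augmented subgradient* [2]. Any convex combination $(\bar\alpha,\bar\xi)$ of such pairs satisfies $\bar\xi\in\partial_{\bar\alpha}\varphi(x)$.

**Definition 1** A point $x$ is *$(\varepsilon,\delta)_p$-critical* for Problem (1) if $\|\xi_1-\xi_2\|_p\le\delta$ for some $\xi_1\in\partial_\varepsilon f_1(x)$ and $\xi_2\in\partial_\varepsilon f_2(x)$.

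The $(\tau,\delta)$-critical points of [2] are $(2L\tau,\delta)_2$-critical. So are the Goldstein stationary points with radius $\tau$ and tolerance $\delta$, because the Clarke subdifferential of $f$ is contained in $\partial f_1-\partial f_2$.

An *oracle call* at $x$ returns $f_1(x)$, $f_2(x)$ and an arbitrary subgradient of each component. Our lower bound holds even if both subdifferentials are returned in full.

We use the inner loop of the ASM-DC with the linearization errors divided by $\tau$. Let $g=g_1-g_2$, where $g_1,g_2$ are convex and their Lipschitz constants sum to at most $\Gamma$. Fix $x$ and $\xi_2\in\partial g_2(x)$. Each augmented subgradient $(\alpha,\xi_1)$ of $g_1$ gives a vector $w=(\alpha/\tau,\ \xi_1-\xi_2)$. Starting with the vector obtained at $x$, repeat the following steps.

1. Find the least-norm point $\bar w=(\bar\beta,\bar\xi)$ in the convex hull of the collected vectors. Stop if $\|\bar w\|\le\delta$.
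2. Set $y=x-\tau\bar\xi/\|\bar w\|$. Stop if $g(y)\le g(x)-\tau\|\bar w\|/2$.
3. Add the vector $w$ obtained at $y$.

The next statement is essentially Proposition 7 of [2], without its logarithmic factor.

**Proposition 1** *Let $0<\delta\le\Gamma$. The inner loop stops after $O(\Gamma^2/\delta^2)$ calls and provides either*

(a) *a convex combination $(\bar\alpha,\bar\xi_1)$ of augmented subgradients of $g_1$, computed within distance $\tau$ of $x$, with $\bar\alpha\le\tau\delta$ and $\|\bar\xi_1-\xi_2\|\le\delta$; or*

(b) *a point $y$ with $\|y-x\|\le\tau$ and $g(y)\le g(x)-\tau\delta/2$.*

*Proof* The two stopping tests give (a) and (b). All collected vectors have norm at most $3\Gamma$. If neither test holds, the convexity of $g_2$ shows that the new vector satisfies

$$\frac{w^T\bar w}{\|\bar w\|}\le\frac{\alpha-(\xi_1-\xi_2)^T(y-x)}{\tau}\le\frac{g(x)-g(y)}{\tau}<\frac{\|\bar w\|}2 .$$

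Hence $\|\bar w+\lambda(w-\bar w)\|^2\le(1-\lambda)\|\bar w\|^2+36\Gamma^2\lambda^2$ for $\lambda\in[0,1]$. Taking $\lambda=\|\bar w\|^2/(72\Gamma^2)$, we see that $\|\bar w\|^{-2}$ increases by at least $1/(144\Gamma^2)$ in each iteration. □

Applying the loop repeatedly to $f$ with $\tau=\varepsilon/\delta$ gives the following bound.

**Corollary 1** *If $\delta\le L$ and $\varepsilon\le\Delta$, then an $(\varepsilon,\delta)_2$-critical point can be found deterministically with $O((L/\delta)^2\Delta/\varepsilon)$ oracle calls.*

## 3 Multilevel augmented subgradient method

In this section $0<\delta\le L$ and $\tau>0$. We first replace $f$ by a function on which descent can be confined to sparse points. Trapping by nets then becomes independent of $n$.

### 3.1 The model

Define

$$Z=\{z:\ \|z\|_\infty\le\delta/2,\ \|z\|\le3L\},\qquad \psi(x)=\max_{z\in Z}z^Tx,\qquad g=(f_1+\psi)-f_2 .$$

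The function $g$ is $5L$-Lipschitz and $g(0)-\inf g\le\Delta$. Subgradients of $f_1+\psi$ are formed as sums of subgradients. Put $s=\lfloor36L^2/\delta^2\rfloor$, and call a point *sparse* if it has at most $s$ nonzero coordinates.

**Proposition 2** *For any $x$ one can find, without oracle calls, a sparse point $y$ such that $g(y)\le g(x)-L\|x-y\|$.*

*Proof* Let $z$ attain the maximum defining $\psi(x)$. The optimality condition gives $x=y+\lambda z$, where $y$ is normal at $z$ to the cube $\{\|z\|_\infty\le\delta/2\}$, $\lambda\ge0$, and $\lambda(\|z\|-3L)=0$. If $y_i\ne0$, then $|z_i|=\delta/2$. Since $\|z\|\le3L$, the point $y$ is sparse. Moreover,

$$\psi(x)=\tfrac\delta2\|y\|_1+3L\|x-y\|\ge\psi(y)+3L\|x-y\|.$$

It remains to recall that $f$ is $2L$-Lipschitz. □

### 3.2 The proposed algorithm

Let

$$J=\Big\lceil\log_2\Big(2+\frac{\Delta}{\tau\delta}\Big)\Big\rceil,\qquad M=10^4J\frac{L^2}{\delta^2}.$$

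For $j=0,\dots,J+1$ set

$$E_j=\frac{\tau\delta}8M^{J-j},\qquad a_j=\frac\delta{16}\Big(1+\frac jJ\Big),\qquad R_j=\frac{32E_j}\delta,\qquad \rho_j=\frac{E_j}{48JLM}.$$

Denote by $V(y)$ the coordinate subspace determined by the support of $y$. For sparse $y$, let $\mathcal N_j(y)$ be a $\rho_j$-net of the ball $\{u\in V(y):\|u-y\|\le R_j\}$. Since $R_j/\rho_j\le M^2$, it can be chosen with at most $(3M^2)^s$ points.

**Algorithm 1:** Multilevel augmented subgradient method.

*Data:* $L,\Delta,\tau,\delta$. *Result:* an approximate critical point of Problem (1).

Run Descent$(0,0)$, where Descent$(j,x)$ consists of the following steps.

- **Step 1** (Last level). If $j=J$, apply the inner loop to $g$ at $x$ with radius $\tau$ and tolerance $\delta/2$. In case (a), STOP the whole algorithm with $x$. In case (b), apply Proposition 2 to the point found and RETURN the result.
- **Step 2** (Initialization). Set $y=x$.
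- **Step 3** (Exit test). If $g(y)\le g(x)-E_j$, RETURN $y$.
- **Step 4** (Probing). If some $u\in\mathcal N_j(y)$ satisfies
$$g(u)+a_j\|u-y\|\le g(y)-\frac{E_{j+1}}{4J},\tag{2}$$
set $y=u$ and go to Step 3.
- **Step 5** (Refinement). Replace $y$ by Descent$(j+1,y)$ and go to Step 3.

An execution of Descent$(j,\cdot)$ is called a *run of level $j$*. The runs started in its Step 5 are its *subruns*.

### 3.3 Complexity

**Proposition 3** *Every run terminates, and all inputs and outputs are sparse. If Descent$(j,x)$ returns $y$, then*

$$g(x)-g(y)\ge\max\{E_j,\ a_j\|y-x\|\}.\tag{3}$$

*A run executes Step 4 at most $4JM+1$ times and has at most $M+1$ subruns.*

*Proof* For $j=J$ use Propositions 1 and 2. For $j<J$ we argue by downward induction. Each move in Step 4 or 5 preserves sparsity and decreases $g$ by at least $a_j$ times its length. The decrease is at least $E_j/(4JM)$ in Step 4 and at least $E_j/M$ in Step 5. The claims now follow from Step 3 and the triangle inequality. □

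The next proposition shows that every repeated refinement leaves a coordinate of a prescribed size.

**Proposition 4** *Consider a run of level $j$ and one of its subruns other than the first. Let $x$ be the input of this subrun or of any run nested in it. Then $R_{j+2}<|x_i|\le R_j$ for some $i$.*

*Proof* Let $y$ and $y'$ be the input and output of the first subrun. By (3),

$$g(y)-g(y')-a_j\|y'-y\|\ge\Big(1-\frac{a_j}{a_{j+1}}\Big)E_{j+1}\ge\frac{E_{j+1}}{2J}.$$

Every move between $y'$ and $x$ decreases $g$ by at least $a_j$ times its length. Therefore

$$g(x)+a_j\|x-y\|\le g(y)-\frac{E_{j+1}}{2J}.\tag{4}$$

The exit tests of the runs enclosing $x$ give $g(x)>g(y)-\sum_{i=j}^JE_i\ge g(y)-2E_j$. Thus $\|x-y\|\le R_j$.

Suppose that $\operatorname{dist}(x,V(y))\le\rho_j$. The projection of $x$ onto $V(y)$ is within $R_j$ of $y$, so some $u\in\mathcal N_j(y)$ has $\|u-x\|\le2\rho_j$. The left side of (4) is $6L$-Lipschitz in $x$, and $12L\rho_j=E_{j+1}/(4J)$. Hence $u$ satisfies (2). This is impossible, because Step 5 was executed at $y$.

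Since $x$ is sparse, some coordinate $i$ with $y_i=0$ has $|x_i|>\rho_j/\sqrt s\ge R_{j+2}$. Also $|x_i|\le\|x-y\|\le R_j$. □

**Theorem 1** *There is an absolute constant $C$ such that, for every $n$, Algorithm 1 stops after at most*

$$(2JL/\delta)^{CL^2/\delta^2}$$

*oracle calls. At its final point $x$ we have $\|\xi_1-\xi_2\|_\infty\le\delta$, where $\xi_2\in\partial f_2(x)$ and $\xi_1\in\partial_{\tau\delta}f_1(x)$ is a convex combination of subgradients computed within distance $\tau$ of $x$.*

*Proof* Since $E_0>\Delta$, the run of level $0$ cannot return. So the algorithm stops in case (a) of Step 1. The aggregate subgradient of $f_1+\psi$ has the form $\xi_1+z$ with $z\in Z$. The linearization errors of $f_1$ do not exceed those of $f_1+\psi$, and hence $\xi_1\in\partial_{\tau\delta}f_1(x)$. Moreover,

$$\|\xi_1-\xi_2\|_\infty\le\|z\|_\infty+\delta/2\le\delta.$$

Now take any run and the chain of runs leading to it. Its input has at most $s$ nonzero coordinates, and the modulus of each lies in at most two intervals $(R_{j+2},R_j]$. By Proposition 4, at most $2s$ members of the chain are subruns other than the first. A run is determined by its level together with the levels and positions of these members. So there are at most $(J+1)(1+JM)^{2s}$ runs.

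Apart from its subruns, each run makes $O(JM(3M^2)^s)$ oracle calls. The total is $M^{O(s)}$, which gives the stated bound. □

**Corollary 2** *Let $2<p\le\infty$, $\delta\le L$ and $\Theta=(2L/\delta)^{p/(p-2)}$, with $\Theta=2L/\delta$ for $p=\infty$. In every dimension, an $(\varepsilon,\delta)_p$-critical point can be found deterministically with*

$$\big(\Theta\log_2(2+\Delta/\varepsilon)\big)^{O(\Theta^2)}$$

*oracle calls.*

*Proof* Apply Theorem 1 with tolerance $\delta'=2L/\Theta$ and $\tau=\varepsilon/\delta'$. Then use $\|\xi\|_p\le\|\xi\|^{2/p}\|\xi\|_\infty^{1-2/p}$ and $\|\xi_1-\xi_2\|\le2L$. □

*Remark 1* Suppose that $f_1,f_2$ are $L$-Lipschitz in the $\ell_p$ norm for some $p>2$. Hölder's inequality then gives $\|\xi_1-\xi_2\|^2\le2L\|\xi_1-\xi_2\|_p$. For such components, Euclidean criticality also has polylogarithmic cost when $p$ and $L/\delta$ are fixed.

## 4 Lower bound in the Euclidean norm

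The parameters of Sect. 3 are no longer used, and their symbols are reassigned.

Our hard instances simulate a counter with $t$ digits, and this makes their Lipschitz constants grow like $\sqrt t$. In an ordinary counter only one digit is ready to move. The ratio $\delta/L$ would then tend to zero as $t$ grows, and nothing would follow for fixed $\delta$. We therefore use a counter whose digits may run ahead. A digit is blocked only if the value stored below it is much smaller than its own. As long as the total value is not too large, a fixed fraction of the digits is free to move.

A second difficulty is that averaging subgradients at a kink shortens them. The function $S$ in (5) prevents this by passing the lost weight to an additional branch.

### 4.1 The counter

Fix $\eta\in(0,1)$ and put $\gamma=\eta/2$. For an integer $m\ge1/\gamma$ define

$$A=m^\gamma,\qquad B=16mA^2,\qquad \kappa=\frac{60B}A,\qquad \mu=\frac1{8m},\qquad c_0=\frac{\mu^2}{\log_2(B/5)}.$$

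Since $B^{1-\eta}=16^{1-\eta}m^{1-\eta^2}$, we can fix $m$ so that $m>600^{1/\gamma}B^{1-\eta}$. All these constants depend only on $\eta$.

For a large integer $t$ put

$$\sigma=1/t,\qquad \nu=6mt,\qquad \Lambda=4\sqrt t,\qquad W=(B/10)^t,$$

$$e_0=0,\quad r_0=4m,\qquad e_k=7mt^2(1+1/m)^{k-1},\quad r_k=Be_k\quad(k\ge1).$$

We assume $r_1\le W$ and let $q$ be the first index with $r_q>W$. Then $r_q\le2W$. Note that $e_1\ge\nu t+1$ and $\sum_{i=1}^kr_i^2\le(m+1)r_k^2$.

A *node* is a word $v$ of length at most $t$ over $\{0,\dots,q\}$. Its height is $h(v)=t-|v|$. If $h(v)>0$, its children are $v0,\dots,vq$. A node $w=vk$ with $k\ge1$ is a *gate*. Each gate carries two variables, a *door* $y_w$ and a *key* $z_w$.

We define a function $H_v$ of the variables strictly below $v$. For a leaf, $H_v=1$. For any other node write $H_k,y_k,z_k$ instead of $H_{vk},y_{vk},z_{vk}$, and let

$$M=\max_{0\le k\le q}H_k,\qquad \hat z_0=r_0,\qquad \hat z_k=(z_k-1)_+\quad(k\ge1),$$

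$$g_0=\max\{1,\ M-\nu\},\qquad g_k=\max\{-1,\ H_k-e_k,\ M-Ae_k\}\quad(k\ge1).$$

With $\pi_k=\hat z_k+H_k-\nu$, set

$$S=\min_{\lambda\ge0}\Big\{\lambda+\big\|\big(H_0,(\pi_1-\lambda)_+,\dots,(\pi_q-\lambda)_+\big)\big\|\Big\},\tag{5}$$

$$D=\max_{0\le k<q}\big\{\hat z_k+\mu(y_{k+1}+\sigma g_k)_+\big\},\tag{6}$$

$$H_v=S+D+\mu\|(\hat z_1,\dots,\hat z_q)\|.\tag{7}$$

Let $H$ be the function at the root, and let

$$Q=\{(y,z):\ y_{vk},z_{vk}\le r_k+2\ \text{ for all gates } vk\}.$$

**Proposition 5**

(i) *Each $H_v$ is convex, nondecreasing in every variable, $\Lambda$-Lipschitz, and at least $1$.*

(ii) *If all variables below $v$ are at most $\sigma$, then $H_v\le\nu$.*

(iii) *Let $(y,z)\in Q$ and $\varrho\ge r_1$. If $y_k,z_k\le\sigma$ at $v$ whenever $r_k>\varrho$, then $H_v\le3M+5\varrho$. In particular, $H\le8B^t$ on $Q$.*

*Proof* (i) For $H_0\ge0$, expression (7) is convex and nondecreasing in all its arguments, and it is at least $H_0$. It is $(1+\mu\sigma)$-Lipschitz in $(H_0,\dots,H_q)$ and $3$-Lipschitz in $(y_k,z_k)_k$. Different children depend on disjoint variables. So the Lipschitz constants at consecutive heights satisfy $\Lambda_h^2\le(1+\mu\sigma)^2\Lambda_{h-1}^2+9$, with $\Lambda_0=0$. This gives $\Lambda_t^2\le9te^{2\mu}\le16t$.

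(ii) We show by induction that $H_v\le1+(4m+1)h(v)\le\nu$. For $k\ge1$ we have $\hat z_k=0$, $\pi_k\le0$ and $g_k=-1$, while $g_0=1$. Hence $S=H_0$ and $D\le4m+1$.

(iii) We have $\hat z_k,y_k\le2\varrho$ and $g_k\le M$. Taking $\lambda=\max_{k\ge1}(\pi_k)_+$ gives $S\le2M+2\varrho$. Also $D\le2\varrho+\mu(2\varrho+M)$, and the last term of (7) is at most $2\mu\varrho\sqrt{m+1}\le\varrho/2$. Adding these estimates proves the first claim. With $\varrho=r_q$ it yields $H\le3^t(1+5W)\le8B^t$. □

### 4.2 Growth of the counter

Assign to each node an integer $b(v)$ by $b(\text{root})=0$ and

$$b(v0)=b(v),\qquad b(vk)=b(v)+\Big\lceil\Big(\frac{r_k}{r_1\kappa^{h(v)}}\Big)^{1/\gamma}\Big\rceil\quad(k\ge1).$$

For an integer $T\ge0$, the keys with $b(w)\le T$ and the doors with $b(w)\le T+1$ are called *$T$-visible*. A point of $Q$ has *stage $T$* if all its other variables are at most $\sigma$.

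**Proposition 6** *On the set of points of stage $T$, the function $H$ depends only on the $T$-visible variables, and $H\le10r_1\kappa^t(T+1)^\gamma$.*

*Proof* If $b(v)>T$, no variable below $v$ is visible, and so $H_v\le\nu$. For nodes with $a=T-b(v)\ge0$ we prove by induction on $h=h(v)$ that $H_v$ depends only on visible variables and that

$$H_v\le10\varrho,\qquad\text{where }\ \varrho=r_1\kappa^h(a+1)^\gamma .$$

This is clear for leaves. At any other node the induction hypothesis gives $M\le10\varrho/\kappa$. The door $y_k$ is invisible exactly when $r_k>\varrho$, and then $z_k$ is invisible too. By Proposition 5(iii), $H_v\le30\varrho/\kappa+5\varrho\le10\varrho$.

A child with $b(vk)>T$ has $\hat z_k=0$ and $H_k\le\nu$. Its key and its value therefore have no effect on $S$, on the numbers $g_i$, or on (7).

It remains to consider an invisible door $y_{k+1}$. Then $r_{k+1}>\varrho\ge r_1$, so $k\ge1$ and

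$$M\le20r_k/\kappa=Ae_k/3.$$

If $b(vk)>T$, then $H_k\le\nu\le e_k-1$. Otherwise, $r_{k+1}>\varrho$ implies

$$T-b(vk)+1\le\Big(\frac{r_k}{r_1\kappa^h}\Big)^{1/\gamma}\Big(\big(1+\tfrac1m\big)^{1/\gamma}-1\Big)\le\Big(\frac{r_k}{r_1\kappa^h}\Big)^{1/\gamma}\frac2{\gamma m}.$$

Since $(2/\gamma)^\gamma<3$, the induction hypothesis gives $H_k\le30r_k/(\kappa A)=e_k/2$. In both cases $g_k=-1$. Hence $(y_{k+1}+\sigma g_k)_+=0$, and this door has no effect. □

Define

$$T_0=\Big\lfloor\Big(\frac{(A/600)^t}{11r_1}\Big)^{1/\gamma}\Big\rfloor.$$

Proposition 6 and the identity $A\kappa/600=B/10$ imply that

$$H+\nu t\le W\quad\text{at every point of stage }T<T_0.\tag{8}$$

The number $r_1$ is polynomial in $t$. By the choice of $m$, for all sufficiently large $t$,

$$T_0\ge\big((t+1)B^{t+1}\big)^{1-\eta}.\tag{9}$$

### 4.3 Search directions

A point $(y,z)$ is called *admissible* if $-\sigma/2\le y_w\le z_w+1$ and $z_w\le r_k+1$ for every gate $w=vk$. Admissible points belong to $Q$. Put $s_0=c_0/(2t^2)$.

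**Proposition 7** *Let $(y,z)$ be admissible and $H(y,z)+\nu t\le W$. Then there is a vector $d\ge0$, indexed by the gates, such that $z_w+d_w\le r_k+1$ for all $w=vk$, and*

$$\|d\|\le s_0\sqrt t,\qquad H(y-d,z-d)\le H(y,z)-\tfrac12c_0s_0t .$$

*Proof* At a node $v$ that is not a leaf, fix a minimizer $\lambda$ in (5). Let $\Phi$ be the vector inside the norm. Then $\|\Phi\|\ge H_0\ge1$, and we set $\theta=\Phi/\|\Phi\|$. Optimality gives $\sum_{i\ge1}\theta_i\le1$, with equality if $\lambda>0$. Consequently,

$$S=\theta_0H_0+\sum_{i\ge1}\theta_i\pi_i,\qquad S\ge\max\{H_0,\pi_1,\dots,\pi_q\}.\tag{10}$$

Put $P_v=H_v+\nu h(v)$. By (10), $P_{vi}\le P_v$ for every child. So $P_v\le W$ at all nodes.

Let $k=k(v)$ be the largest index with $\hat z_k\ge r_k-1$. The index $0$ has this property. If $k\ge1$, then $P_v\ge S+\nu\ge r_k$, and therefore $k<q$. We call $v$ *open* if

(a) $\hat z_i\ge r_k/2$ for some $i>k$, or (b) $g_k\ge1$.

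Otherwise $v$ is *closed*. When (a) fails, admissibility gives

$$\hat z_i\le\Big(1-\frac1{2m}\Big)r_k\quad\text{for all }i\ne k.\tag{11}$$

*Part 1: the value drops at closed nodes.* If $v$ is closed, then $k\ge1$, $H_k\le2e_k$ and $M\le2Ae_k$. We also have $\pi_k\ge r_k-e_k$. By (11),

$$(\pi_i)_+\le\pi_k-\Big(\frac B{2m}-2A-1\Big)e_k\le\pi_k-4A^2e_k\qquad(i\ge1,\ i\ne k).$$

Now (10) yields

$$\pi_k\le S\le2Ae_k+\pi_k-4A^2e_k(1-\theta_k).$$

So $1-\theta_k^2\le1/A$, and

$$\sum_i\theta_i^2P_{vi}\le2e_k+\frac{2Ae_k}A+\nu t\le5e_k\le\frac5BP_v.\tag{12}$$

*Part 2: many nodes are open.* Set $\chi_v=0$ at leaves. At other nodes set

$$\chi_v=\mathbf 1[v\text{ is open}]+\sum_i\theta_i^2\chi_{vi}.$$

We claim that $h(v)-\chi_v\le\log P_v/\log(B/5)$. This holds at leaves, where $P_v=1$. Since $\sum_i\theta_i^2=1$, the induction step follows from $P_{vi}\le P_v$ at open nodes. At closed nodes it follows from (12) and the concavity of the logarithm. Thus

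$$\chi_{\rm root}\ge t-\frac{\log W}{\log(B/5)}=\frac t{\log_2(B/5)}.\tag{13}$$

*Part 3: a move at an open node.* Let $0\le s\le\sigma/2$. We find a nonnegative vector $(d_i)_{i>k}$ of norm $s$ with the following property. Subtracting it from the doors and keys at $v$, with the $H_i$ held fixed, decreases one of the last two terms of (7) by at least $\mu^2s$.

In case (a), let $Y=\|(\hat z_i)_{i>k}\|\ge r_k/2$ and $d_i=s\hat z_i/Y$. This replaces $Y$ by $Y-s$. Since $\|(\hat z_i)_{i\ge1}\|^2\le(4m+5)Y^2$, the norm in (7) decreases by at least $s/(2\sqrt{4m+5})\ge\mu s$.

If only (b) holds, let $d_{k+1}=s$ and $d_i=0$ otherwise. Since $y_{k+1}+\sigma g_k\ge s$, the $k$-th term of (6) decreases by $\mu s$. It remains at least $r_k-1+\mu(\sigma g_k-1)$. For $i\ne k$ we have $g_i\le g_k+Ae_k$ and $y_{i+1}\le r_k+2$. By (11), the $i$-th term is at most

$$\Big(1-\frac1{2m}\Big)r_k+\mu(r_k+2+\sigma g_k+Ae_k).$$

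This does not exceed the new $k$-th term, because $3+Ae_k\le r_k$ and $r_k\ge4m$. Hence $D$ decreases by $\mu s$.

*Part 4: combining the moves.* We show by induction that, for $0\le s\le\sigma/2$, there is $d\ge0$ on the gates below $v$ with $d_w\le s$, $\|d\|^2\le s^2h(v)$ and

$$H_v(y-d,z-d)\le H_v(y,z)-\mu^2s\chi_v+s^2t^2h(v).\tag{14}$$

Below the child $vi$, use the vector given by the induction hypothesis for the step $s\theta_i$. If $v$ is open, add the move of Part 3. The norm bound follows from $\|\theta\|=1$.

Let $\Psi_i=\mu^2s\theta_i\chi_{vi}$. Then $0\le\Psi\le\Phi$ and $\|\Psi\|\le st$. Keeping the old $\lambda$ in (5), we bound the new value of $S$ by

$$\lambda+\|\Phi-\Psi\|+s^2t^2(h(v)-1)\le S-\theta^T\Psi+\frac{\|\Psi\|^2}{2\|\Phi\|}+s^2t^2(h(v)-1).$$

Here $\theta^T\Psi=\mu^2s\sum_i\theta_i^2\chi_{vi}$. Monotonicity and Part 3 handle the other two terms of (7). This proves (14).

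Finally, take $s=s_0$ at the root. By (13), the decrease is at least $c_0s_0t-s_0^2t^3=c_0s_0t/2$. A gate $vi$ is moved only if $i>k(v)$, in which case $z_{vi}<r_i$. So $z_{vi}+d_{vi}\le r_i+1$. □

### 4.4 The DC components

The first component confines the variables and delays the discovery of each key by about $K$ oracle calls, where $K\ge1$ is an integer. The delay comes from the classical maximum function of Nemirovski and Yudin [12].

Give every gate $w=vk$ further variables $u_{w,1},\dots,u_{w,K}$. Put $\zeta=\sigma/(2K+2)$ and

$$\omega_w=\max\Big\{0,\ -y_w-\zeta,\ z_w-r_k-1,\ \max_{1\le i\le K}\big(y_w-\sqrt K\,u_{w,i}-i\zeta\big),\ y_w-z_w-(K+1)\zeta\Big\}.$$

On the space $\mathbb R^N$ of all variables $(y,u,z)$ define

$$F_1=20\Lambda\|(\omega_w)_w\|,\qquad F_2=\min_{(y',z')\in Q}\big\{H(y',z')+\Lambda\|(y,z)-(y',z')\|\big\}.$$

Both functions are convex. The function $F_1$ has Lipschitz constant $L_1=20\Lambda\sqrt{K+1}$. The function $F_2$ is $\Lambda$-Lipschitz and equals $H$ on $Q$.

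The convex set $X=\{F_1=0\}$ contains the origin, and the $(y,z)$-parts of its points are admissible. Any point is moved into $X$ by the replacements

$$y_w\to\max\{-\zeta,\,y_w-2\omega_w\},\qquad u_{w,i}\to u_{w,i}+\frac{2\omega_w}{\sqrt K},\qquad z_w\to\min\{r_k+1,\,z_w+2\omega_w\}.$$

They move the variables of $w$ by at most $4\omega_w$ in norm. Hence

$$F_1\ge5\Lambda\operatorname{dist}(\cdot,X).\tag{15}$$

Assign to $y_w,u_{w,1},\dots,u_{w,K},z_w$, in this order, the consecutive *times*

$$(K+2)(b(w)-1)+1,\ \dots,\ (K+2)b(w).$$

Let $\Pi_j$ set to zero all variables with time greater than $j$. Let $\Omega_j$ be the open set on which all these variables have modulus less than $\zeta/(2\sqrt K)$. The following is a robust zero-chain property in the sense of [4].

**Proposition 8** *For $j\ge0$ and $i=1,2$ we have $F_i=F_i\circ\Pi_{j+1}$ on $\Omega_j$.*

*Proof* If $y_w$ has time greater than $j$, then $\omega_w=0$ on $\Omega_j$. If $u_{w,i}$ has time $j+1$, its term in $\omega_w$ dominates those of the later $u_{w,l}$ and the last term, while $z_w-r_k-1<0$. In the remaining case $\Pi_{j+1}$ does not change the variables of $w$. This proves the claim for $F_1$.

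Let $T=\lfloor j/(K+2)\rfloor$. The $T$-visible variables have time at most $j+1$. All other doors and keys have time greater than $j$, so they are at most $\sigma$ on $\Omega_j$.

Take $x,x'\in\Omega_j$ with the same visible variables. By monotonicity, the minimum defining $F_2(x)$ is attained at a point lying below the $(y,z)$-part of $x$. This point has stage $T$. Replace its invisible variables by those of $x'$. By Proposition 6, $H$ is unchanged, and the distance term for $x'$ is no larger than it was for $x$. Thus $F_2(x')\le F_2(x)$, and equality follows by symmetry. □

As in [4, 13], we now rotate the functions and make them radial far from the origin. Put

$$\varepsilon_0=\frac{c_0s_0t}{40},\qquad \delta_0=\frac{c_0\Lambda}{28},\qquad R=\frac{L_1\big(2N(r_q+2)+1\big)}{\varepsilon_0},\qquad R'=2R+2+\nu .$$

For an $n\times N$ matrix $U$ with orthonormal columns, define

$$\begin{aligned}f_1(x)&=\max\{F_1(U^Tx),\ 2L_1(\|x\|-R)\},\\ f_2(x)&=\max\{F_2(U^Tx),\ 2\Lambda(\|x\|-R-1)\}.\end{aligned}\tag{16}$$

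These functions are convex, with Lipschitz constants $2L_1$ and $2\Lambda$. Since $F_1(0)=0$ and $F_2(0)\le\nu$, both maxima are attained by their second terms when $\|x\|>R'$.

**Proposition 9** *The function $f=f_1-f_2$ satisfies $f(0)-\inf f\le8B^t$. A point $x$ is not $(\varepsilon_0,\delta_0)_2$-critical if $\|x\|>R'$, or if $U^Tx\in\Omega_j$ for some $j<(K+2)T_0$.*

*Proof* Let $\mathcal X=\{x:\ U^Tx\in X,\ \|x\|\le R\}$. This is the zero set of $f_1$. Since $0\in X$, projecting $U^Tx$ onto $X$ does not increase its norm, and subsequent scaling towards the origin preserves membership in $X$. By (15),

$$\operatorname{dist}(x,\mathcal X)\le\operatorname{dist}(U^Tx,X)+(\|x\|-R)_+\le\frac{f_1(x)}{4\Lambda}.\tag{17}$$

Let $\bar x$ be the projection of $x$ onto $\mathcal X$. By (17) and Proposition 5(iii), $f(x)\ge-f_2(\bar x)\ge-8B^t$. Since $f(0)<0$, the first claim follows.

Suppose that $\xi_i\in\partial_{\varepsilon_0}f_i(x)$ and $\|\xi_1-\xi_2\|\le\delta_0$. Then $\|\xi_2\|\le2\Lambda$ and $\|\xi_1\|\le3\Lambda$. The inequality $0\ge f_1(x)+\xi_1^T(\bar x-x)-\varepsilon_0$ and (17) give

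$$\|x-\bar x\|\le\varepsilon_0/\Lambda.$$

This excludes $\|x\|>R'$.

In the other case write $U^T\bar x=(y,u,z)$. The point $(y,z)$ is admissible. It has stage $\lfloor j/(K+2)\rfloor<T_0$, because $\zeta+\varepsilon_0/\Lambda\le\sigma$. By (8), Proposition 7 provides a vector $d$.

Define $\tilde d\in\mathbb R^N$ as follows. Its $y$- and $z$-parts equal $d$. Its $u_{w,i}$-entry is $d_w/\sqrt K$ if $u_{w,i}\le r_q+2$, and zero otherwise. Then $\|\tilde d\|\le s_0\sqrt{3t}\le1$ and $U^T\bar x+\tilde d\in X$. Only variables not exceeding $r_q+2$ are increased, so

$$\|\bar x+U\tilde d\|^2\le R^2+2N(r_q+2)+1.$$

By the choice of $R$, we get $f_1(\bar x+U\tilde d)\le\varepsilon_0$. At $\bar x$ and $\bar x-U\tilde d$ the function $f_2$ is given by $H$.

The $\varepsilon_0$-subgradient inequalities at $\bar x+U\tilde d$ and $\bar x-U\tilde d$ now yield

$$\xi_1^TU\tilde d\le5\varepsilon_0,\qquad \xi_2^TU\tilde d\ge\tfrac12c_0s_0t-5\varepsilon_0 .$$

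Therefore

$$\|\xi_1-\xi_2\|\ge\frac{c_0s_0t}{4s_0\sqrt{3t}}=\frac{c_0\Lambda}{16\sqrt3}>\delta_0,$$

which is a contradiction. □

### 4.5 The main result

**Theorem 2** *For every $\eta\in(0,1)$ there are constants $c_\eta,C_\eta>0$ with the following property. Let $L/\delta\ge C_\eta$ and $\Delta/\varepsilon\ge C_\eta$, and let $n$ be sufficiently large in terms of $\eta$ and these two ratios. Suppose that a randomized method finds an $(\varepsilon,\delta)_2$-critical point of every instance of Problem (1) in $\mathbb R^n$ with probability at least $1/2$. Then its worst-case number of oracle calls is at least*

$$c_\eta\Big(\frac L\delta\Big)^2\Big(\frac\Delta\varepsilon\Big)^{1-\eta}.$$

*Proof* First consider the instances (16), with $U$ uniformly distributed. Let $I=(K+2)T_0$, and take a method that makes fewer than $I$ calls. Fix its random seed. Adding dummy queries if necessary, regard its output as query number $I$.

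Let $f_i^j$ be obtained from (16) by replacing $F_i$ with $F_i\circ\Pi_j$. Let $x^1,\dots,x^I$ be the queries made when query number $j$ is answered using $f_1^j,f_2^j$. Then $x^j$ depends only on the columns of $U$ with time less than $j$.

Given those columns, any other column $U_c$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. If $\|x^j\|\le R'$, the conditional expectation of $(U_c^Tx^j)^2$ is therefore at most $R'^2/(n-N)$. By Chebyshev's inequality and a union bound, the event

$$\|x^j\|>R'\quad\text{or}\quad U^Tx^j\in\Omega_{j-1}\qquad\text{for every }j\le I$$

fails with probability at most $4KINR'^2/(\zeta^2(n-N))$. This is less than $1/2$ for large $n$.

On this event, $f_i=f_i^j$ in a neighbourhood of $x^j$. Indeed, either both functions are radial there, or Proposition 8 applies. By induction, the $x^j$ are the actual queries of the method. By Proposition 9, its output is not $(\varepsilon_0,\delta_0)_2$-critical. Averaging over the seed, we find a matrix $U$ for which the success probability is less than $1/2$.

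Rescaling the values and the arguments turns $(\varepsilon_0,\delta_0)$ into $(\varepsilon,\delta)$ and preserves the ratios

$$\frac{2L_1}{\delta_0}=\frac{1120\sqrt{K+1}}{c_0},\qquad \frac{8B^t}{\varepsilon_0}=\frac{640\,tB^t}{c_0^2}.$$

The first ratio does not depend on $t$. Choose the largest $K$ for which it is at most $L/\delta$. Choose the largest $t$ for which the second ratio is at most $\Delta/\varepsilon$. If $C_\eta$ is large enough, then $K\ge1$, $r_1\le W$, and (9) holds. Hence

$$I\ge\Big(\frac{c_0L}{1120\,\delta}\Big)^2\Big(\frac{c_0^2\Delta}{640\,\varepsilon}\Big)^{1-\eta}.\qquad\square$$

*Remark 2* With $\varepsilon=2L\tau$, Theorem 2 applies to the $(\tau,\delta)$-critical points of [2] and to Goldstein stationary points. In particular, for $L=\Delta=1$, no method has a dimension-free bound $C(\delta)\,\tau^{-a}$ valid for all $\delta,\tau\in(0,1)$ with a fixed exponent $a<1$. This is so however fast $C(\delta)$ grows.

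## 5 Conclusions

We studied the cost of making a criticality certificate more local for DC functions with Lipschitz components. In the Euclidean norm and in high dimension, a rescaled augmented subgradient method is optimal up to an arbitrarily small power of $\Delta/\varepsilon$. This remains true when the residual tolerance is a sufficiently small constant. In every $\ell_p$ norm with $p>2$, the cost at a fixed tolerance is only polylogarithmic in $\Delta/\varepsilon$.

Both results are asymptotic. The lower bound has large constants, requires a very large dimension and leaves the factor $(\Delta/\varepsilon)^\eta$ undetermined. The exponent in Theorem 1 grows like $L^2/\delta^2$, so Algorithm 1 is not proposed as a practical solver. Whether this exponent must grow with $L/\delta$ remains open.
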